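\documentclass{article}

\usepackage[total={6in,8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\zo}{\mathrm{0-1}}

\title{How Much Can It Learn? \\ Linear SVM with More Random Features than Samples}
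\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the support vector machine with $m$ samples and $N=O(m)$ suitable random features can simulate any polynomial time learning algorithm that outputs a linear classifier. The features are drawn without looking at the data and the label noise is arbitrary. We only require that both labels occur and that the inputs have no heavy atoms. We also prove that when $N\ll m/\log m$, or when the regularization parameter is much larger than $1/m$, the machine tolerates label noise only if the Bayes classifiers nearly belong to a small ball of an RKHS. For noisy halfspaces, the sample complexities of the two regimes differ exponentially.
\end{abstract}

\section{Introduction}

The support vector machine (SVM) maps the data to a feature space and minimizes the regularized hinge loss there. The random features method of \citet{RR08} makes the feature space finite dimensional, and the resulting random features SVM (RFSVM) is one of the simplest classifiers in use. The features are fixed before training and training is a single convex program. It is therefore commonly regarded as much weaker than a general learning algorithm.

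The theory of the method concerns the regime in which the number $N$ of features is much smaller than the number $m$ of samples, or the regularization parameter $\lambda$ is at least of order $1/m$ \citep{RR09,Bach17,RudiR17}. \citet{SGT18} obtained fast rates for RFSVM in this regime under Massart's noise condition. They assume either that the Bayes classifier, a function with values $\pm1$, itself lies in the RKHS, or that the classes are separated, in which case their bounds are exponential in the dimension $d$. They point to the strength of the first assumption and ask whether the dependence on $d$ can be removed. They also argue that RFSVM should be studied as a learning model in its own right. This leads to our question: what can that model learn from noisy labels, if the features may be chosen freely?

The known evidence is negative. With given features, convex losses are defeated by random label noise \citep{LS10} and by adversarial noise \citep{BLSS12}. \citet{DLS14} proved a lower bound for agnostic learning of large margin halfspaces that holds for every kernel and every embedding of moderate dimension. Their theorem applies to learners that nearly minimize the \emph{expected} surrogate risk, as does the notion of reduction studied by \citet{CMW24}. \citet{KMS20} bound the sample size of arbitrary kernel methods by the dimension needed to represent the target. This does not constrain halfspaces, which are represented exactly in dimension $d+1$. None of these results determines what the minimizer of the \emph{empirical} objective can do.

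We answer the question, up to polynomial factors, inside and outside the classical regime. There are three results.
\begin{enumerate}
\item With $N=O(m)$ features, RFSVM is universal. For every polynomial time algorithm that outputs a linear classifier over some fixed features, there is a data independent feature map with which the ordinary SVM matches the risk of that algorithm, using polynomially many samples. This holds under any label noise, provided that both labels occur and the inputs have no heavy atoms.
\item With $N\ll m/\log m$ or $\lambda\gg1/m$, RFSVM learns a class under constant label noise with polynomial resources if and only if the members of the class are uniformly close to an RKHS ball of polynomial radius. Thus the realizability assumption of \citet{SGT18} is necessary, in an approximate form, even for optimized features.
\item There is a family of noisy halfspace problems on which every RFSVM in the classical regime needs $2^{\Omega(d)}$ samples, while an RFSVM with $N=O(m)$ needs $\poly(d)$.
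\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} states the results, and the proofs are in the appendices. For the first result, a random hash selects a small fraction of the training points. Their hinge losses read some examples into the weight vector and evaluate a circuit on them. The labels of these points are random and unknown, so each gate must work without knowing on which side of a hinge it sits. All other points are interpolated by spare coordinates and exert almost no force on the circuit.

Several ingredients come from earlier work. The form of the first result follows the universality theorems for gradient descent on designed neural networks \citep{AS20,AKMSS21}, which rely on a nonconvex model and on the training dynamics. Encoding a circuit in a convex program goes back to \citet{DLR79}. Absorbing noise in spare coordinates is the mechanism of benign overfitting \citep{BLLT20}, and we implement it with the acyclic hash graphs of \citet{CHM92}. Our lower bound borrows two ideas from \citet{DLS14}: noise bounds the $L^1$ norm of the solution, and unbalanced classes push the solution to a constant. We combine them with duality for factorization norms \citep{LinS09} and with Lewis weights. This covers every class and every random feature map, with sample size nearly linear in $N$.

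\section{Preliminaries and notations}
\label{sec:prelim}

A labeled point $(x,y)\in\X\times\{-1,1\}$ is drawn from a distribution $\p$ with marginal $\p_\X$. The set $\X$ is finite, and $\X=\{-1,1\}^d$ whenever computation matters. We write $t_+=\max(t,0)$, $t_-=(-t)_+$, $\sgn(0)=1$, and $\clip(t)$ for the point of $[-1,1]$ nearest to $t$.

\subsection{Kernels and Random Features}

A random feature map is a random function $\phi_N:\X\to\R^N$, independent of the sample. It consists of \emph{i.i.d.\ features} for a kernel $k$ if $\phi_N(x)=N^{-1/2}(\phi(\omega_j;x))_{j\le N}$, where the $\omega_j$ are i.i.d.\ and $\e\,\phi(\omega;x)\phi(\omega;x')=k(x,x')$.

For a class $\cC\subset\{-1,1\}^\X$ and $K\ge1$, let $\|\cC\|_K$ be the least $\Gamma$ for which there are vectors $\Phi(x)$ and $w_f$ in a Hilbert space with
\[
\|\Phi(x)\|\le1,\qquad \|w_f\|\le\Gamma,\qquad 1\le f(x)\ip{w_f}{\Phi(x)}\le K\qquad(f\in\cC,\ x\in\X).
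\]
This is the approximate factorization norm $\gamma_2^K$ of \citet{LinS09}. The condition $\|\cC\|_1\le\Gamma$ says that $\cC$ lies in the ball of radius $\Gamma$ of an RKHS whose kernel is bounded by $1$. This is the realizability assumption of \citet{SGT18}.

\subsection{Formulation of Support Vector Machine}

The hinge, clipped hinge and 0-1 risks of $g:\X\to\R$ are
\[
R^h_\p(g)=\e(1-yg(x))_+,\qquad R^1_\p(g)=R^h_\p(\clip g),\qquad R^{\zo}_\p(g)=\p(y\ne\sgn g(x)).
\]
The empirical hinge risk on $m$ i.i.d.\ points is $R^h_m$. The SVM returns $\hat g=\ip{\hat w}{\phi_N}+\hat b$, where $(\hat w,\hat b)$ is any minimizer of
\[
R^h_m(\ip{w}{\phi_N}+b)+\frac\lambda2\|w\|^2 .
\]
In the standard formulation the offset $b$ ranges over $\R$. In that of \citet{SGT18}, $b=0$. We treat both.

Let $f^*_\p$ be the Bayes classifier. The excess risk $R^1_\p(g)-R^1_\p(f^*_\p)$ bounds the excess 0-1 risk from above, and it is the quantity controlled by the usual analysis \citep{SC08,SGT18}. The margin error $\p(yg(x)<1)$ is at least $R^{\zo}_\p(g)$ and at least $R^1_\p(g)/2$.

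\section{Main Results}
\label{sec:main}

We first describe the algorithms to be simulated. A threshold gate computes $\sgn(c_0+\sum_jc_js_j)$ from bits $s_j\in\{-1,1\}$, where the $c_j$ are integers and the sum is never zero. Its weight is $|c_0|+\sum_j|c_j|$. Boolean gates are special cases.

\begin{definition}
A linear learner $A$ of size $T$, depth $H$ and range $B$ consists of functions $\psi_1,\dots,\psi_D:\X\to\{-B,\dots,B\}$ and a threshold circuit of depth $H$. The circuit maps a sample $S$ of $n$ labeled points to bits $\beta_1,\dots,\beta_D\in\{-1,1\}$ such that $g_S=\sum_k\beta_k\psi_k$ never vanishes. The numbers of inputs, gates and outputs, and the weights of the gates, are at most $T$. The learner predicts with $A_S=\sgn g_S$. It is odd if $A_{-S}=-A_S$, where $-S$ is $S$ with all labels negated.
\end{definition}

Consider a polynomial time algorithm that outputs an integer combination $g$ of fixed, efficiently computable integer features. Writing the coefficients in binary and replacing $g$ by $2g+1$ makes it a linear learner with $T$ and $\log B$ polynomial. To make it odd, compare $A_S$ with $-A_{-S}$ on $O(\epsilon^{-2})$ fresh points, and break ties by the first label. This adds at most $\epsilon$ to the expected risk.

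\begin{assumption}
\label{diffuse}
The distribution $\p$ is $(\epsilon,\alpha)$-diffuse: each label has probability at least $\epsilon$, and $\p_\X(x)\le\alpha$ for all $x$.
\end{assumption}

If the first condition fails, a constant classifier already has risk below $\epsilon$. The second holds for any distribution with a bounded density, once the inputs are recorded with enough digits. Nothing else is assumed about the labels.

\begin{theorem}
\label{thm:universal}
There is an absolute constant $C$ such that the following holds. Let $A$ be an odd linear learner of size $T$, depth $H$ and range $B$. Let $0<\epsilon<1/2$ and $m\ge(T/\epsilon)^C$. Then there is $\lambda\ge(mB)^{-CH}$ such that the SVM, with or without offset, satisfies
\begin{equation}
\label{eq:main}
\e\,\p\big(y\hat g(x)<1\big)\le\e_{S\sim\p^n}R^{\zo}_\p(A_S)+C\epsilon
\end{equation}
in each of the following senses.
\begin{enumerate}
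\item There is a random feature map with $N\le4m/\epsilon$ and $\|\phi_N\|\le1$ such that \eqref{eq:main} holds for every $(\epsilon,\epsilon/m^2)$-diffuse $\p$. Given the values $\psi_k(x)$, the map can be sampled and evaluated in time $\poly(m,\log B)$.
\item Let $\cP$ be a finite family of $(\epsilon,\alpha)$-diffuse distributions, where $\alpha=\epsilon^2/(2m^2\ln(2|\cP|))$. There is one deterministic kernel, bounded by $1$ and of rank at most $4m/\epsilon$, such that \eqref{eq:main} holds for every $\p\in\cP$. It holds both for the kernel SVM and for RFSVM with $O((m/\epsilon)\ln(m/\epsilon))$ i.i.d.\ features for this kernel.
\end{enumerate}
\end{theorem}

The first part extends to randomized learners, whose coins are drawn together with the features. The restriction to linear outputs cannot be removed, since an SVM with efficiently computable features is itself a polynomial time algorithm with a linear output. In the second part $|\cP|$ enters only through its logarithm. One can therefore take all sufficiently diffuse distributions that are samplable by circuits of a given size.

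For example, a halfspace of risk at most $\eta+\epsilon$ can be found in polynomial time when the labels of a halfspace are corrupted by Massart noise of rate at most $\eta$ \citep{DGT19,CKMY20}. By Theorem~\ref{thm:universal}, a single hinge loss minimization gives the same guarantee on all diffuse distributions. The theorem also shows why the lower bound of \citet{DLS14} needs its hypothesis on the expected surrogate risk. If $\mathrm{NP}\subset\mathrm{P/poly}$, then minimizing the empirical 0-1 risk over halfspaces is a linear learner of polynomial size. So a superpolynomial sample lower bound for all SVMs, for agnostic learning of halfspaces on diffuse distributions, would prove $\mathrm{NP}\not\subset\mathrm{P/poly}$.

Theorem~\ref{thm:universal} uses more features than samples, and $\lambda$ far below $1/m$. Our second theorem shows that both are needed. The next assumption lists the two classical ways of controlling generalization.

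\begin{assumption}
\label{classical}
For a given constant $c>0$, one of the following holds.
\begin{enumerate}
\item[(a)] The law of $\phi_N$ does not depend on $\p$, and $N\log_2(2N)\le cm$. The features may be unbounded, and $\lambda\ge0$ may be chosen after seeing the sample.
\item[(b)] The law of $\phi_N$ may depend on $\p$, but $\e\ip{\phi_N(x)}{\phi_N(x')}=k(x,x')$ for a kernel that does not, with $k(x,x)\le1$. The number $N\le\infty$ is arbitrary, and $1\le1/\lambda\le cm$.
\end{enumerate}
\end{assumption}

Case (b) contains the kernel SVM and every unbiased reweighting of its features, including the optimized features of \citet{Bach17}. It contains the choices of $\lambda$ made by \citet{SGT18}, up to a constant factor.

\begin{theorem}
\label{thm:lower}
Let $0<\eta\le1/3$ and $K=4000/\eta^2$. There is $c>0$, depending only on $\eta$, with the following property. For every class $\cC$ there is a family $\cP$ of at most $2|\cC|$ distributions, each labeled by some $f\in\cC$ with independent label flips of probability $\eta$, such that the following holds. Suppose that Assumption~\ref{classical}(a) holds and $N\le c\|\cC\|_K$, or that Assumption~\ref{classical}(b) holds and $1/\lambda\le c\|\cC\|_K^2$. Then
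\begin{align*}
\max_{\p\in\cP}\ \big(\e R^{\zo}_\p(\hat g)-R^{\zo}_\p(f^*_\p)\big)&\ge\tfrac14(1-2\eta)&&\text{with offset},\\
\max_{\p\in\cP}\ \big(\e R^{1}_\p(\hat g)-R^{1}_\p(f^*_\p)\big)&\ge\tfrac9{10}(1-2\eta)&&\text{without offset}.
\end{align*}
\end{theorem}

The zero function has excess clipped hinge risk $1-2\eta$, so the second bound says that the SVM hardly improves on it. In the other direction we have the following consequence of standard arguments \citep{LeeS09,RR09}.

\begin{proposition}
\label{prop:converse}
Let $K\ge1$, $0<\epsilon\le1$ and $\Gamma=\|\cC\|_{1+\epsilon}$. Then $\Gamma\le(2\|\cC\|_K)^{O(K^2\ln(4/\epsilon))}$. With $N=\lceil\Gamma^2/\epsilon^2\rceil$ suitable i.i.d.\ features and $\lambda=\epsilon/\Gamma^2$, for every $\p$,
\[
\e R^1_\p(\hat g)\le\min_{f\in\cC}R^1_\p(f)+O\Big(\epsilon+\sqrt{\ln(2m)/(\lambda m)}\Big).
\]
\end{proposition}

Together these characterize the classical regime. Fix a noise rate $\eta\in(0,1/3]$ and a small constant bound on the excess clipped hinge risk (or on the excess 0-1 risk, when there is an offset). A sequence of classes $\cC_d$ can be learned under all marginals with $\poly(d)$ samples, subject to Assumption~\ref{classical}, if and only if $\|\cC_d\|_2\le\poly(d)$. In that case the SVM also competes with $\cC_d$ in clipped hinge risk under arbitrary labels. So in this regime the mildest label noise is as hard as the worst.

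The two theorems can be applied to the same problem.

\begin{corollary}
\label{cor:gap}
Fix $0<\eta\le1/3$ and $\epsilon>0$. For all large $d$ there is a family $\cP_d$ of distributions on $\{-1,1\}^d\times\{-1,1\}$, each labeled by a halfspace with independent label flips of probability $\eta$, such that:
\begin{enumerate}
\item Under Assumption~\ref{classical}, the lower bounds of Theorem~\ref{thm:lower} hold on $\cP_d$ whenever $m\le2^{c'd}$, where $c'>0$ depends only on $\eta$.
\item There are $m,1/\lambda\le\poly(d)$ and a feature map with $N=O(m)$ for which the expected excess 0-1 and clipped hinge risks are at most $\epsilon$ on all of $\cP_d$, with or without offset. The same holds with $O(m\log m)$ i.i.d.\ features.
\end{enumerate}
\end{corollary}

These distributions satisfy Massart's condition, and their classes are at distance at least $2$ in a ball of radius $\sqrt d$. So even for separated classes with a linear boundary, no choice of features removes the exponential dependence on $d$ within the classical regime. Leaving that regime does remove it, and polynomial precision suffices.

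\section{Conclusion}

The power of RFSVM under label noise changes between $N\approx m/\log m$ and $N\approx m$. Below this range it learns only classes that are nearly realizable in an RKHS. Above it, on diffuse distributions, it is as strong as any efficient algorithm with a linear output. Any obstruction to noise tolerance must therefore use more than convexity and data independent features.

The kernel in Theorem~\ref{thm:universal} is built from the algorithm that it simulates, and we do not propose it for practical use. The simulation loses a polynomial factor in the sample size, so it does not preserve fast rates. For deep circuits it also uses an exponentially small $\lambda$. It is open whether these costs are necessary, whether the logarithmic gap in $N$ can be closed, and whether a kernel in common use shows a similar separation.

\appendix

\section{Construction of the Feature Map}
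\label{app:construction}

We may assume that $\epsilon\le1/10$, since otherwise \eqref{eq:main} is trivial. Write $\tilde x=(1,x)$, with coordinates indexed by $0,\dots,d$. Put
\[
m_1=2T/\epsilon^2,\qquad L=\lceil m_1^2/\epsilon\rceil,\qquad M=\lceil m/\epsilon\rceil.
\]
Besides the offset $b$, the SVM has four groups of variables:
\begin{itemize}
\item $u_r\in\R^{d+1}$ for $r\le L$, a cell that can store one example;
\item $v\in\R$, the value that represents the bit $+1$;
\item $z_j\in\R$ for each gate $j$ of the circuit described next;
\item $p_a,p'_a\in\R$ for $a\le M$, the spare coordinates.
\end{itemize}

\paragraph{The circuit.}
Each gate $j$ has a linear form $F_j$, and the intended value of $z_j$ is the median of
\[
F_{j,1}=F_j,\qquad F_{j,2}=v,\qquad F_{j,3}=-v.
\]
The first layer has two gates for each pair $(r,k)$, with forms $mu_{rk}+v$ and $mu_{rk}-v$. If cell $r$ holds an example $(x,y)$, both gates will carry the bit $sy\tilde x_k$, where $s$ is a sign common to all cells. If the cell is empty, they will carry $+1$ and $-1$.

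From these bits, a threshold circuit of constant depth decides which cells are occupied. It selects the first $n$ of them by counting the occupied cells before each cell, and recovers the pairs $(x,sy)$. It then passes these pairs to the circuit of $A$. Each gate $\sgn(c_0+\sum_ic_is_i)$ after the first layer receives the form $c_0v+\sum_ic_iz_i$.

Let $G$ be the total number of gates, $H'=H+O(1)$ the total depth, and $o(k)$ the gate that outputs $\beta_k$. Both $G$ and the weights of the gates after the first layer are at most $\poly(T/\epsilon)$, independently of $m$. Put
\[
m_2=G/\epsilon^3,\qquad m_3=(Gm_2)^2/\epsilon^3.
\]
For $C$ large, $m$ exceeds those weights, and
\begin{equation}
\label{eq:mlarge}
m\ge32L(d+1),\qquad \epsilon m\ge m_1+6Gm_2+m_3.
\end{equation}

\paragraph{The roles.}
Let $\theta=1/(Bm^7)$, and let $\theta_j=\theta^{H'+h}$ for a gate $j$ at depth $h\in\{1,\dots,H'\}$. Each $x\in\X$ independently receives a random role. The role determines the value $g(x)$ as a linear function of the variables.
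\begin{center}
\begin{tabular}{lll}
\toprule
role & probability & $g(x)$\\
\midrule
input $r$, $r\le L$ & $m_1/(mL)$ each & $b+\ip{u_r}{\tilde x}$\\
gate $(j,l,\sigma)$, $l\le3$, $\sigma=\pm1$ & $m_2/m$ each & $b+v+\sigma\theta_j(z_j-F_{j,l})$\\
anchor & $m_3/m$ & $b+v$\\
ordinary $(a,a')$, $a,a'\le M$ & the rest, equally & $b+m\sum_kz_{o(k)}\psi_k(x)+p_a+p'_{a'}$\\
\bottomrule
\end{tabular}
\end{center}
The anchor points will hold $b+v$ at a corner of the hinge loss. At that corner the gate points act as small absolute value penalties, and three such penalties are minimized at a median.

\paragraph{The features.}
Let $\kappa=\theta^{2H'+4}$. Let $\Phi(x)$ be the coefficient vector of $g(x)-b$ with respect to the variables $(u,\sqrt\kappa v,\sqrt\kappa z,\sqrt\kappa p,\sqrt\kappa p')$, divided by an integer $W=(mB)^{O(H)}$ that bounds the norms of all such vectors. Its dimension is $N_0=L(d+1)+1+G+2M\le4m/\epsilon$. Take $\lambda=1/(4mW^2)$. Then $m$ times the SVM objective is
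\begin{equation}
\label{eq:J}
J=\sum_{i=1}^m(1-y_ig(x_i))_++\frac18\sum_{r,k}\frac{u_{rk}^2}{q_{rk}}+\frac\kappa8\sum_{\zeta}\frac{\zeta^2}{q_\zeta},
\end{equation}
where $\zeta$ runs over $v$ and the coordinates of $z,p,p'$, and all the $q$'s equal $1$. To treat i.i.d.\ features as well, we analyze $J$ for arbitrary $q$'s in $[1/2,2]$.

\section{Proof of Theorem~\ref{thm:universal}}

Lemma~\ref{lem:event} describes a typical sample. Lemma~\ref{lem:reference} constructs the intended solution, and Lemma~\ref{lem:close} shows that every minimizer of $J$ is close to it.

The $m$ training inputs and the test input are distinct with probability at least $1-\epsilon$. At this cost in probability, we may assume that their $m+1$ roles are i.i.d.\ and independent of the labeled points. Let $S$ consist of the examples in the first $n$ occupied cells. If this is not well defined, let $S$ be the first $n$ training examples. The selection depends only on the roles, so $S\sim\p^n$, independently of the test point.

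\begin{lemma}
\label{lem:event}
With probability $1-O(\epsilon)$ all of the following hold.
\begin{enumerate}
\item There are at least $n$ input points, they lie in distinct cells, and both labels occur among them.
\item For each gate role and each label $y_0$, the number of training points with that role and label is within $\epsilon m_2/30$ of $m_2\p(y=y_0)$. In particular there are at most $7Gm_2$ gate points.
\item The numbers $n_+,n_-$ of anchor points with each label satisfy $\min(n_+,n_-,|n_+-n_-|)>7Gm_2$.
\item The bipartite multigraph whose edges are the pairs $(a,a')$ of the ordinary training points is a forest.
\item The test point is ordinary, and no training point uses either of its spare coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
The three parts of item 1 fail with probabilities at most $4/m_1$, $m_1^2/L$ and $2e^{-\epsilon m_1}$. By Chebyshev's inequality, item 2 fails with probability $O(G/(\epsilon^2m_2))=O(\epsilon)$.

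In item 3, $n_+$ and $n_-$ have means at least $\epsilon m_3\ge14Gm_2$. With probability $1-O(\epsilon)$ both exceed half their means. Given $n_++n_-\ge m_3/2$, the count $n_+$ is binomial with variance at least $\epsilon m_3/4$, so it takes each value with probability $O((\epsilon m_3)^{-1/2})$. Hence $|n_+-n_-|\le7Gm_2$ has probability $O(Gm_2/\sqrt{\epsilon m_3})=O(\epsilon)$.

The expected number of cycles, including double edges, is at most $\sum_{k\ge1}(m/M)^{2k}=O(\epsilon^2)$. Finally, item 5 fails with probability at most $\epsilon+2m/M$, by \eqref{eq:mlarge}.
\end{proof}

In the next two lemmas we assume the conclusions of Lemma~\ref{lem:event}. Let $s=\sgn(n_+-n_-)$.

\begin{lemma}
\label{lem:reference}
There is a feasible point $(b^*,u^*,v^*,z^*,p^*,p'^*)$ with the following properties.
\begin{enumerate}
\item $|b^*|\le1$, $b^*+v^*=s$, and $4/m\le sv^*\le2$.
\item Each $z_j^*$ is the median of $F^*_{j,1},F^*_{j,2},F^*_{j,3}$, and $\sum_kz^*_{o(k)}\psi_k=v^*g_{sS}$.
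\item $g^*(x_i)=y_i$ at all input and ordinary training points.
\item The last term of \eqref{eq:J} is at most $\theta^{2H'+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an input point $i$ in cell $r$, let $Q_i=\sum_kq_{rk}\in[(d+1)/2,2(d+1)]$. With offset, let $b^*$ be the average of the labels of the input points with weights $1/Q_i$. Without offset, let $b^*=0$. There are at most $L$ input points and both labels occur, so $1-|b^*|\ge1/(2L)$. Put
\[
v^*=s-b^*,\qquad u^*_{rk}=(y_i-b^*)\,q_{rk}\tilde x_{ik}/Q_i,
\]
and $u_r^*=0$ for empty cells. This gives item 1, and item 3 for input points.

In an occupied cell, $u^*_{rk}$ has sign $y_i\tilde x_{ik}$ and $2\ge|u^*_{rk}|\ge1/(8L(d+1))\ge4/m$. Define the $z_j^*$ as medians, in order of depth. Whenever $|F_j^*|\ge|v^*|$, the median equals $v^*\sgn(F_j^*/v^*)$. This condition holds in the first layer, so the bits $z_j^*/v^*$ there are as described in Appendix~\ref{app:construction}. By induction, at each later gate $F_j^*/v^*$ is the nonzero integer whose sign that gate computes. This proves item 2.

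For ordinary points, item 3 prescribes the sum $p^*_a+p'^*_{a'}$ on each edge of a forest. Each prescribed value is at most $4m^2B$ in absolute value. Set one vertex of each tree to zero and solve along the edges. At most $2m$ coordinates are nonzero, and each is at most $4m^3B$ in absolute value. The last term of \eqref{eq:J} is therefore at most $10\kappa m^7B^2\le\kappa\theta^{-2}$.
\end{proof}

\begin{lemma}
\label{lem:close}
Every minimizer of $J$ satisfies $|b-b^*|\le1$ and $\max_j|z_j-z_j^*|\le1/(m^2B)$.
\end{lemma}

\begin{proof}
Write $\Delta$ for differences from the point of Lemma~\ref{lem:reference}. We bound the change in each part of $J$ from below.

\emph{Input points.} Let $\alpha_i=(1-y_ib^*)/(4Q_i)$, so that $1/m\le\alpha_i\le1/2$. If $i$ lies in cell $r$, put $t_i=\Delta b+\ip{\Delta u_r}{\tilde x_i}$. The loss of this point is
\[
(-y_it_i)_+\ge-\alpha_iy_it_i+\alpha_i|t_i|.
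\]
We have $\Delta b\sum_i\alpha_iy_i=0$, with or without offset. Also $\alpha_iy_i\tilde x_{ik}=u^*_{rk}/(4q_{rk})$, so the remaining linear terms cancel the linear part of the change in the penalty on $u$. Let $U=\|\Delta u\|_2$, and let $\delta_1=|t_i|$ for one input point $i$. The input losses and the penalty on $u$ together increase by at least
\begin{equation}
\label{eq:input}
U^2/16+\delta_1/m.
\end{equation}

\emph{Anchor points.} Let $\delta_2=|b+v-s|$. The anchor loss is $n_+(1-b-v)_++n_-(1+b+v)_+$. It increases by at least $\min(n_+,n_-,|n_+-n_-|)\,\delta_2$. Replacing $b+v$ by $s$ in the loss of a gate point changes that loss by at most $\delta_2$. By Lemma~\ref{lem:event}, we may make this replacement at all gate points and still keep an increase of $\delta_2$. Note that
\[
e_0:=mU+\delta_1+\delta_2\ \ge\ \max(\|\Delta u\|_\infty,|\Delta b|,|\Delta v|).
\]

\emph{Gate points.} Consider a point with role $(j,l,\sigma)$ after this replacement, and let $t=z_j-F_{j,l}$. If its label is $s$, its loss is $\theta_j(-s\sigma t)_+$. If its label is $-s$, its loss is at least $2+\theta_js\sigma t$. Equality holds at the reference point, where $\theta_j|t|\le\theta(2m+4)\le2$. Summing over both values of $\sigma$, the loss for the pair $(j,l)$ is at least a constant plus $\theta_j\pi_{j,l}(t)$, with equality at the reference point. Here
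\[
\pi_{j,l}(t)=c^+t_++c^-t_-,\qquad c^\pm=\#\{i:y_i=s,\ s\sigma_i=\mp1\}\pm\sum_{i:\,y_i=-s}s\sigma_i,
\]
and $i$ runs over the points of that pair. By item 2 of Lemma~\ref{lem:event}, $c^\pm\in[0.9\bar c,1.1\bar c]$, where $\bar c=m_2\p(y=s)\in[1,m]$.

Let $\Pi_j=\sum_l\pi_{j,l}(z_j-F_{j,l})$. With the forms held at their reference values, $\Pi_j$ grows with slope at least $1.8\bar c-1.1\bar c\ge\bar c/2$ as $z_j$ moves away from the median $z_j^*$. The absolute coefficients of the three forms sum to at most $m+3$. For $h\ge1$, let $e_h$ be the largest $|\Delta z_j|$ at depth $h$. A gate at depth $h$ then satisfies
\[
\Delta\Pi_j\ge\frac{\bar c}2|\Delta z_j|-2\bar cm\sum_{0\le h'<h}e_{h'}.
\]
There are at most $m$ gates, and $\sum_{h>h'}\theta^h\le2\theta^{h'+1}$. Hence
\begin{align}
\sum_j\theta_j\Delta\Pi_j&\ge\bar c\,\theta^{H'}\Big(\sum_{h\ge1}\big(\tfrac12-4m^2\theta\big)\theta^he_h-4m^2\theta e_0\Big)\notag\\
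&\ge\tfrac14\theta^{2H'}\max_{h\ge1}e_h-\xi e_0,\qquad\text{where }\xi=4m^3\theta^{H'+1}.\label{eq:gates}
\end{align}

\emph{Combining the parts.} The ordinary points have zero loss at the reference point. The last term of \eqref{eq:J} can decrease by at most $\theta^{2H'+2}$. Since $\Delta J\le0$ at a minimizer, \eqref{eq:input} and \eqref{eq:gates} give
\[
\frac{U^2}{16}+\frac{\delta_1+\delta_2}m+\frac{\theta^{2H'}}4\max_{h\ge1}e_h\le\xi(mU+\delta_1+\delta_2)+\theta^{2H'+2}.
\]
Using $\xi\le1/(2m)$ and $\xi mU\le U^2/32+8m^2\xi^2$, we obtain
\[
\frac{U^2}{32}+\frac{\delta_1+\delta_2}{2m}+\frac{\theta^{2H'}}4\max_{h\ge1}e_h\le129\,m^8\theta^{2H'+2}.
\]
As $\theta=1/(Bm^7)$, this gives $e_0\le1$ and $\max_{h\ge1}e_h\le516m^8\theta^2\le1/(m^2B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
On the event of Lemma~\ref{lem:event}, the spare coordinates of the test point $x$ appear only in the penalty, so they vanish at a minimizer. Lemmas~\ref{lem:reference} and~\ref{lem:close} give
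\[
|\hat g(x)-mv^*g_{sS}(x)|\le|\hat b|+mTB\max_j|\Delta z_j|\le3.
\]
The number $mv^*g_{sS}(x)$ has absolute value at least $4$. Its sign is $sA_{sS}(x)$, which equals $A_S(x)$ because $A$ is odd. Thus $A_S(x)\hat g(x)\ge1$, and $y\hat g(x)<1$ can occur only if $y\ne A_S(x)$. This proves \eqref{eq:main} for $\phi_N=\Phi$.

The argument uses only the joint law of $m+1$ roles, and only up to total variation $\epsilon$. The roles can therefore be read from the values of a random polynomial of degree at most $m$ over a field with $2^{O(d+\log m)}$ elements. This proves the first part.

For the second part, use fully independent roles. Given the roles, let $Z_\p$ be the probability, over the sample and the test point, that $y\hat g(x)<1$ for some $q$'s in $[1/2,2]$ and some minimizer of $J$, with or without offset. We have shown that $\e Z_\p\le\e R^{\zo}_\p(A_S)+O(\epsilon)$. Changing the role of one $x\in\X$ changes $Z_\p$ by at most $(m+1)\p_\X(x)$. The squares of these numbers sum to at most $4m^2\alpha$. McDiarmid's inequality gives
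\[
\Pr(Z_\p>\e Z_\p+\epsilon)\le\exp\big(-\epsilon^2/(2m^2\alpha)\big)=1/(2|\cP|).
\]
So one assignment of roles works for all $\p\in\cP$. Fix it, and let $k(x,x')=\ip{\Phi(x)}{\Phi(x')}$.

Finally, take $\phi(\omega;x)=\sqrt{N_0}\,\Phi_\omega(x)$ with $\omega$ uniform on the $N_0$ coordinates. If coordinate $\omega$ is drawn $N_\omega\ge1$ times out of $N$, for every $\omega$, then RFSVM minimizes \eqref{eq:J} with $q_\omega=N_0N_\omega/N$. For a suitable $N=O(N_0\ln(N_0/\epsilon))$, Chernoff's bound puts all the $q_\omega$ in $[1/2,2]$ with probability at least $1-\epsilon$.
\end{proof}

\section{Rademacher Complexity of Arbitrary Features}

In case (a) of Theorem~\ref{thm:lower} the features may have spikes that the sample never sees. The first lemma removes them by shrinking the features on a small set. It is an $L^1$ relative of the reweightings of \citet{Forster02} and \citet{CLMMPS15}, built on the position of \citet{Lewis78}. We use the convention $aa^\intercal/\|a\|=0$ for $a=0$.

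\begin{lemma}
\label{lem:flatten}
Let $Q$ be a probability measure with full support on $\X$, let $\mathcal F$ be an $n$-dimensional space of functions on $\X$, and let $M>0$. There are $\rho:\X\to[0,1]$ and $a:\X\to\R^k$, with $k\le n$, such that
\[
Q(\rho<1)\le\frac nM,\qquad\|a\|\le M,\qquad\e_Q\frac{aa^\intercal}{\|a\|}=I,\qquad\{\rho g:g\in\mathcal F\}=\{\ip wa:w\in\R^k\}.
\]
Moreover $\|w\|\le\|\ip wa\|_{L^1(Q)}$ for all $w$.
\end{lemma}

\begin{proof}
Let the coordinates of $\varphi:\X\to\R^n$ be a basis of $\mathcal F$. Among the subspaces $V$ that minimize $\dim V+MQ(\varphi\notin V)$, take one of least dimension $k$. Then $Q(\varphi\notin V)\le(n-k)/M$, and
\begin{equation}
\label{eq:subspace}
MQ(\varphi\in V\setminus V')>k-\dim V'\qquad\text{for every proper subspace }V'\subset V.
\end{equation}
Put $\rho=0$ where $\varphi\notin V$, replace $\varphi$ by $0$ there, and identify $V$ with $\R^k$. If $k=0$, take $\rho=1$ elsewhere and we are done. Otherwise let $\chi(t)=t$ for $t\le M$ and $\chi(t)=M+M\ln(t/M)$ for $t>M$. For invertible $\Lambda$ define
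\[
\Psi(\Lambda)=\e_Q\chi(\|\Lambda\varphi\|)-\ln|\det\Lambda|.
\]

We claim that $\Psi$ attains its minimum. By polar decomposition it suffices to consider positive definite matrices. Take a sequence of them, with eigenvalues $e^{s_1}\ge\dots\ge e^{s_k}$, along which $\max_i|s_i|\to\infty$. Pass to a subsequence along which the eigenvectors converge to $\mathbf e_1,\dots,\mathbf e_k$. Let $q_i$ be the $Q$-probability that $i$ is the first index with $\ip\varphi{\mathbf e_i}\ne0$. Since $\X$ is finite,
\[
\Psi\ge\sum_i(Mq_i-1)(s_i)_++\sum_i(s_i)_--O(1).
\]
By \eqref{eq:subspace}, all partial sums $\sum_{i\le l}(Mq_i-1)$ are positive. Summation by parts bounds the first sum below by a positive multiple of $(s_1)_+$. So $\Psi\to\infty$, which proves the claim.

At a minimizer $\Lambda$, put $\rho=\min(1,M/\|\Lambda\varphi\|)$ on the remaining points, and $a=\rho\Lambda\varphi$. The derivative of $\Psi((I+tE)\Lambda)$ at $t=0$ vanishes for every matrix $E$. This says that $\e_Qaa^\intercal/\|a\|=I$. Taking traces gives $\e_Q\|a\|=k$. So the remaining points with $\rho<1$, at which $\|a\|=M$, have mass at most $k/M$. The last assertion follows from $w=\e_Q[\ip wa\,a/\|a\|]$.
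\end{proof}

Let $\mathfrak R_m(\cH)=\e\sup_{h\in\cH}\frac1m\sum_i\varepsilon_ih(x_i)$, where the $\varepsilon_i$ are independent random signs. The next lemma is a version of the sampling bound of \citet{Talagrand90}. Its first step is the monotonicity of Lewis weights \citep{CP15}.

\begin{lemma}
\label{lem:rad}
Let $a$ be as in Lemma~\ref{lem:flatten}, and suppose that $\p_\X\ge\beta Q$. Put $M'=M/\beta$. For $0<\gamma\le1$, the class of functions $\ip wa$ with $L^1(\p_\X)$ norm at most $1$ has
\[
\mathfrak R_m\le\gamma+2M'^2\exp\big(-m\gamma^2/(3M')\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:flatten} to $\p_\X$ and the space $\{\ip wa\}$, with a cap so large that nothing is shrunk. This gives $a'=\Lambda a$ with $\Lambda$ invertible and $\e_{\p_\X}a'a'^\intercal/\|a'\|=I$. Since $\|a'\|\le\|\Lambda\|\|a\|$, we have $I\succeq\beta\Lambda\Lambda^\intercal/\|\Lambda\|$. Hence $\|\Lambda\|\le1/\beta$ and $\|a'\|\le M'$.

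Let $\vartheta=a'/\|a'\|$, with $\vartheta=0$ where $a'=0$. A function $h=\ip w{a'}$ of the class satisfies $w=\e_{x\sim\p_\X}[h(x)\vartheta(x)]$. So $|h|\le M'$ and
\[
\frac1m\sum_i\varepsilon_ih(x_i)=\e_{x\sim\p_\X}[h(x)\xi(x)],\qquad\xi(x)=\frac1m\sum_i\varepsilon_i\ip{\vartheta(x)}{a'(x_i)}.
\]
The right side is at most $\gamma+M'^2\p_\X(|\xi|>\gamma)$, for every such $h$. For fixed $x$, the summands of $\xi(x)$ are bounded by $M'$, and their variance is at most $M'\,\e[\ip{\vartheta(x)}{a'}^2/\|a'\|]\le M'$. Bernstein's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Put $\Gamma=\|\cC\|_K$ and $\delta=\eta/1000$, so that $K=4/(\delta\eta)$. We write $|\nu|$ for the total mass of a measure $\nu$.

\paragraph{The hard distributions.}
The matrices $(\ip{w_f}{\Phi(x)})_{f,x}$ with $\|w_f\|\le\Gamma/2$ and $\|\Phi(x)\|\le1$ form a compact convex set, a ball of the norm $\gamma_2$. It is disjoint from the box of matrices $E$ with $1\le f(x)E(f,x)\le K$. Separating the two sets gives a signed measure $\mu=\mu^+-\mu^-$ on $\cC\times\X$ such that
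\begin{equation}
\label{eq:dual}
\frac\Gamma2\sup_{\|\Phi\|\le1}\sum_f\Big\|\sum_x\mu(f,x)f(x)\Phi(x)\Big\|<|\mu^+|-K|\mu^-|.
\end{equation}
The left side is convex in $\mu$ and the right side is concave. By averaging, we may take $\mu$ invariant under all permutations of $\X$ that preserve $\cC$. Normalize so that $|\mu^+|=1$.

Let $\pi(f)=\sum_x\mu^+(f,x)$. For $\pi(f)>0$ define
\[
\nu_f=\mu^+(f,\cdot)/\pi(f),\qquad\nu_f'=\mu^-(f,\cdot)/\pi(f),\qquad\sigma_f=f\cdot(\nu_f-\nu_f').
\]
By \eqref{eq:dual}, for every $\Phi$ with values in a Hilbert space,
\begin{equation}
\label{eq:averages}
\e_{f\sim\pi}|\nu_f'|\le\frac1K,\qquad\e_{f\sim\pi}\Big\|\int\Phi\dd\sigma_f\Big\|\le\frac2\Gamma\max_x\|\Phi(x)\|.
\end{equation}
Let $Q$ be the average of $\e_{f\sim\pi}\nu_f$ and the uniform measure on $\X$. For $t\in\{0,1\}$, let $\p_{f,t}$ have marginal
\[
\frac1Z\Big((1+t\mathbf 1_{\{f=1\}})\,\nu_f+\frac1\eta\nu_f'+\delta Q\Big),
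\]
where $Z\ge1$ is the normalizing constant, and label $f(x)$ flipped with probability $\eta$. These distributions form $\cP$. We use $t=1$ with offset and $t=0$ without. In both cases the constant $t$ is feasible and unpenalized, so $R^h_m(\hat g)\le R^h_m(t)$.

Define
\[
\Theta_1(g)=\nu_f(f=-1,\ g\le0),\qquad\Theta_0(g)=\int\clip(fg)\dd\nu_f.
\]
These measure how much $g$ has learned. The next lemma bounds them for functions that are nearly orthogonal to $\sigma_f$ and have hinge risk nearly as small as the constant $t$.

\begin{lemma}
\label{lem:constant}
For $\p=\p_{f,t}$ and every $g:\X\to\R$,
\[
\eta\,\Theta_t(g)\le Z\big(R^h_\p(g)-R^h_\p(t)\big)+\Big|\int(t-g)\dd\sigma_f\Big|+\frac3\eta|\nu_f'|+2\delta.
\]
\end{lemma}

\begin{proof}
We have $R^h_\p(g)=\int\ell(fg)\dd\p_\X$, where
\begin{align*}
\ell(s)&=(1-\eta)(1-s)_++\eta(1+s)_+\\
&=1-(1-2\eta)s+(1-\eta)(s-1)_++\eta(-s-1)_+.
\end{align*}
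Let $u=t-g$. Since $\ell(s)\ge\eta|s|$ and $\ell(ft)\le2$, the difference $\ell(fg)-\ell(ft)$ is at least $\eta|u|-3$ and at least $-2$. Its integral against $\nu_f'/\eta+\delta Q$ is therefore at least $\int|u|\dd\nu_f'-3|\nu_f'|/\eta-2\delta$.

For the remaining part of the marginal, the second formula for $\ell$ gives
\begin{align*}
\ell(fg)-\ell(0)&\ge(1-\eta)fu+\eta\clip(fg)&&\text{if }t=0,\\
2(\ell(g)-\ell(1))&\ge2(1-2\eta)u_+\ge(1-\eta)fu&&\text{if }t=1,\ f=1,\\
\ell(-g)-\ell(-1)&\ge-(1-2\eta)u+\eta u_-=(1-\eta)fu+\eta u_+&&\text{if }t=1,\ f=-1.
\end{align*}
The middle line uses $\eta\le1/3$. So this part contributes at least $(1-\eta)\int fu\dd\nu_f+\eta\Theta_t(g)$. Add the two parts and use $\int fu\dd\nu_f\ge\int u\dd\sigma_f-\int|u|\dd\nu_f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $c$ is taken small enough in terms of $\eta$.

\emph{A class containing the solution.} In case (a), apply Lemma~\ref{lem:flatten} to $Q$ and the span of the features and the constants, with $M=8(N+1)/\delta$. The resulting $\rho$ and $a$ depend on neither $f$ nor the sample. Let $\cH=\{\ip wa\}$. In case (b), let $\rho=1$, $W=\sqrt{2/\lambda}$ and $\cH=\{\ip w{\phi_N}+b:\|w\|\le W,\ b\in\R\}$. In both cases $\hat h=\rho\hat g$ belongs to $\cH$. Put
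\[
\cH_0=\{h\in\cH:\|h\|_{L^1(\p_\X)}\le4/\eta\},\qquad Y=\sup_{h\in\cH_0}\Big|\int h\dd\sigma_f\Big|.
\]

\emph{Choice of $f$.} In case (a), if $Z\le3$ then $\p_\X\ge\delta Q/3$. By Lemma~\ref{lem:flatten}, members of $\cH_0$ then have $\|w\|\le12/(\delta\eta)$, and
\[
\e Y\le Y_f:=\frac{12}{\delta\eta}\,\e\Big\|\int a\dd\sigma_f\Big\|.
\]
In case (b), members of $\cH_0$ have $|b|\le4/\eta+W\int\|\phi_N\|\dd\p_\X$. Unbiasedness and Jensen's inequality give
\[
\e Y\le Y_f:=W\Big\|\int k(x,\cdot)\dd\sigma_f(x)\Big\|+(4/\eta+W)\,|\sigma_f(\X)|,
\]
where the norm is that of the RKHS of $k$.

By \eqref{eq:averages}, the $\pi$-average of $Y_f$ is at most $24M/(\delta\eta\Gamma)$ in case (a) and at most $(4W+8/\eta)/\Gamma$ in case (b). The hypothesis on $N$ or $\lambda$ makes this at most $\delta/4$. The $\pi$-averages of $|\sigma_f(\X)|$ and $|\nu_f'|/\eta$ are also at most $\delta/4$. So is the average of $\e\,\nu_f(\rho<1)$, since $\e_{f\sim\pi}\nu_f\le2Q$. Fix $f$ with
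\begin{equation}
\label{eq:choice}
Y_f+|\sigma_f(\X)|+|\nu_f'|/\eta+\e\,\nu_f(\rho<1)\le\delta,
\end{equation}
and let $\p=\p_{f,t}$. Then $Z\le3$ and $\e\,\p_\X(\rho<1)\le3\delta$.

\emph{From the sample to the distribution.} Let $\Omega=\sup_{h\in\cH_0}(R^h_\p(h)-R^h_m(h))$, which is nonnegative. Symmetrization and contraction give $\e\Omega\le2\,\e\mathfrak R_m(\cH_0)$. In case (a), apply Lemma~\ref{lem:rad} with $\beta=\delta/3$ and $\gamma=\delta\eta/16$, and use $N\log_2(2N)\le cm$. In case (b), the bounds on $w$ and $b$ give $\e\mathfrak R_m(\cH_0)\le(2W+4/\eta)/\sqrt m$, and we use $1/\lambda\le cm$. In both cases $\e\Omega\le\delta$.

Let $\hat p$ be the fraction of training points with $\rho<1$, so that $\e\hat p\le3\delta$. By convexity of the hinge loss,
\[
R^h_m(\hat h)\le R^h_m(\hat g)+\hat p\le R^h_m(t)+\hat p\le3.
\]
If $\hat h\notin\cH_0$, scale it down to have norm $4/\eta$. The scaled function has empirical risk at most $3$ by convexity, and expected risk at least $4$ because $\ell(s)\ge\eta|s|$. This forces $\Omega\ge1$, which has probability at most $\delta$. If $\hat h\in\cH_0$, then
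\[
R^h_\p(\hat h)-R^h_\p(t)\le\Omega+\hat p+|R^h_m(t)-R^h_\p(t)|.
\]
The right side is nonnegative and has expectation at most $4\delta+m^{-1/2}\le5\delta$. Since $\Theta_t\le1$, Lemma~\ref{lem:constant} and \eqref{eq:choice} yield
\[
\e\Theta_t(\hat h)\le\delta+(15\delta+3\delta+2\delta)/\eta\le0.021.
\]

\emph{With offset.} By \eqref{eq:choice}, $|\int f\dd\nu_f|\le\delta$. So $\nu_f(f=-1)\ge0.499$ and $Z\le1.51$. Since $\hat h>0$ implies $\hat g>0$,
\[
\e\,\p_\X(\sgn\hat g\ne f)\ge(0.499-0.021)/1.51\ge1/4.
\]
The excess 0-1 risk is $1-2\eta$ times this probability.

\emph{Without offset.} Since $\hat g=\hat h$ where $\rho=1$,
\[
\e\int\clip(f\hat g)\dd\p_\X\le\frac1Z\Big(\e\Theta_0(\hat h)+2\,\e\,\nu_f(\rho<1)+\frac{|\nu_f'|}\eta+\delta\Big)\le0.1.
\]
The excess clipped hinge risk is $(1-2\eta)(1-\int\clip(f\hat g)\dd\p_\X)$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:converse} and Corollary~\ref{cor:gap}}

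\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $j$ be the least odd integer above $2K^2\ln(4/\epsilon)$. Let $P(t)$ be the expected majority of $j$ independent signs with mean $t$. This polynomial has degree at most $j$, and its absolute coefficients sum to at most $2^j$. Hoeffding's inequality gives $1-\epsilon/2\le\sgn(t)P(t)\le1$ for $1/K\le|t|\le1$. Apply $(1+\epsilon)P(\cdot/K)$ to the entries of a matrix attaining $\|\cC\|_K$. Tensor products show that $\gamma_2$ is submultiplicative under entrywise products. Hence $\Gamma\le2(2\|\cC\|_K)^j$.

Now let $\Phi$ and $w_f$ attain $\Gamma$, and take $\phi(\omega;x)=\ip\omega{\Phi(x)}$ with $\omega$ standard Gaussian. The vector $w=N^{-1/2}(\ip{\omega_i}{w_f})_{i\le N}$ has $\e\|w\|^2\le\Gamma^2$. The value $\ip w{\phi_N(x)}$ has mean within $\epsilon$ of $f(x)$ and variance at most $2\Gamma^2/N$. So the expected optimal value of the SVM is at most $R^1_\p(f)+O(\epsilon)$. This value bounds the empirical clipped hinge risk of $\hat g$.

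Finally $\|\hat w\|\le W=\sqrt{2/\lambda}$. On the sample, every clipped function with $\|w\|\le W$ is obtained with $|b|\le1+W\max_i\|\phi_N(x_i)\|$. This maximum has expectation $O(\sqrt{\ln(2m)})$. Symmetrization and contraction bound the expected generalization gap by $O(W\sqrt{\ln(2m)/m})$.
\end{proof}

Let $n_0$ be the largest odd integer with $d_0=4n_0+1\le d/2$. Let $\cC_d$ consist of the halfspaces $f_\tau(x)=\sgn\sum_{k\le d_0}\tau_kx_k$ for $\tau\in\{-1,1\}^{d_0}$. Bounds like the next one are known \citep{Razborov03,KS10}. We derive it from the theorem of \citet{Paturi92}: a polynomial that is uniformly within $2/3$ of the $\pm1$-valued majority of $n_0$ bits has degree $\Omega(n_0)$.

\begin{lemma}
\label{lem:majority}
$\|\cC_d\|_2\ge2^{\Omega(d)}$.
\end{lemma}

\begin{proof}
Let $w_\tau$ and $\Phi$ attain $\Gamma=\|\cC_d\|_2$, and fix the last $d-d_0$ coordinates of $x$. For $z\in\{-1,1\}^{d_0}$ put $g(z)=\e_\tau\ip{w_\tau}{\Phi(\tau z)}$, where $\tau$ is uniform and the product is coordinatewise. Then $1\le\maj(z)g(z)\le2$. The Fourier coefficients of $g$ are the inner products of those of $w$ and $\Phi$. By the Cauchy--Schwarz inequality and Parseval's identity, their absolute values sum to at most $\Gamma$.

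Given $t\in\{-1,1\}^{n_0}$, set the last bit of $z$ to $1$ and split the others into $n_0$ blocks of four. Draw block $i$ independently and uniformly among the patterns with sum $2t_i$. Then $\maj(z)=\maj(t)$. A product of $0,1,2,3$ or $4$ bits of block $i$ has mean $1,\ t_i/2,\ 0,\ -t_i/2$ or $-1$, respectively. So the Fourier coefficients $c_I$ of $P(t)=\e[g(z)\mid t]$ satisfy $\sum_I2^{|I|}|c_I|\le\Gamma$. Deleting the terms of degree above $\log_2(2\Gamma)$ changes $P$ by at most $1/2$. The result, multiplied by $2/3$, is within $2/3$ of majority. Hence $\log_2(2\Gamma)=\Omega(n_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $\cP_d$ be the family constructed in Appendix~\ref{app:lower} for $\cC_d$. Lemma~\ref{lem:majority} and the first claim of Proposition~\ref{prop:converse}, with $\epsilon=1$, give $\|\cC_d\|_K\ge2^{c'd}$ for large $d$. If $m\le2^{c'd}$, then Assumption~\ref{classical} implies $N\le c\|\cC_d\|_K$ in case (a) and $1/\lambda\le c\|\cC_d\|_K^2$ in case (b). This proves the first part.

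Because $\mu$ was chosen invariant, a member of $\cP_d$ with Bayes classifier $f_\tau$ is invariant under sign changes of the last $d-d_0$ coordinates. So it is $(\eta,2^{-d/2})$-diffuse. It is also invariant under permutations of the products $\tau_kx_k$, $k\le d_0$. Therefore
\[
\e[y\tau_kx_k]=\frac{1-2\eta}{d_0}\,\e\Big|\sum_{l\le d_0}\tau_lx_l\Big|\ge\frac1{3d}.
\]
Let $\epsilon'=\min(\eta,\epsilon/(2C+2))$. Take $\psi_k(x)=x_k$ and $\beta_k=\sgn\sum_{i\le n}y_ix_{ik}$ for $k\le d_0$, with a suitable odd $n=O(d^2\ln(d/\epsilon'))$. By Hoeffding's inequality, $\beta=\tau$ with probability at least $1-\epsilon'$. This is an odd linear learner of polynomial size, constant depth and range $1$.

Since $|\cP_d|\le2^d$, the second part of Theorem~\ref{thm:universal} applies for large $d$, with accuracy $\epsilon'$ and with $m,1/\lambda\le\poly(d)$. The expected margin error is at most $\eta+\epsilon/2$. Both expected excess risks are therefore at most $\epsilon$.
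\end{proof}

\end{document}
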